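# A SHORT LYAPUNOV PROOF OF SYMMETRY-BREAKING CONVERGENCE IN TWO-LAYERED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the symmetry-breaking theorem of [Tian (2017a)]. A student with $K\ge2$ ReLU nodes learns from an orthonormal teacher by gradient flow on Gaussian inputs. The theorem states that, in a two-parameter family of initializations, (1) the symmetric ones lead to a saddle point and (2) the symmetry-breaking ones lead to the teacher. We exhibit a Lyapunov function that is the larger of two ratios of affine functions. Its decay follows from the quotient rule and two elementary inequalities between angles. The proof needs no nonlinear reparametrization, classification of critical points or Poincaré–Bendixson theorem. It covers every $K\ge 2$ and the whole original region of initializations, and it also gives an explicit exponential rate.

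## 1 INTRODUCTION

When a neural network is trained from small weights, its hidden nodes often move together at first and specialize only later. One model in which specialization can be established rigorously is

$$g(\mathbf z;\mathbf w)=\sum_{j=1}^K\sigma(\mathbf w_j^\intercal\mathbf z),\qquad \sigma(t)=\max(t,0),\tag{1}$$

trained on Gaussian inputs $\mathbf z$ against a teacher with orthonormal weights $\mathbf w_1^*,\dots,\mathbf w_K^*$. Suppose each student node starts with coefficient $x$ on its own teacher and coefficient $y$ on all the others. The main theorem of [Tian (2017a), Thm. 4.1 and Cor. 4.2], restated in [Tian (2017b), Thm. 7], says that the flow recovers the teacher if $0\le y<x\le1$, and ends at a saddle point if $0<x=y\le1$.

We prove the recovery statement by showing that

$$V=\frac{\max\{1,\;x+(K-1)y\}}{x-y}-1\qquad\text{satisfies}\qquad \dot V\le-\frac{V}{\sqrt K}.$$

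The closest earlier work is the original proof [Tian (2017a), Sec. 7.3], the only one we know for general $K$. It compares angles (Lemma 7.5) and checks the flow on three edges of a triangle (Thm. 7.6). It then changes variables nonlinearly (Lemma 7.7), carries out a sign analysis in the new variables (Lemma 7.8), excludes other critical points (Thm. 7.9), and applies the Poincaré–Bendixson theorem (Thm. 7.10).

We keep, and prove again, Tian's reduction to two dimensions, his solution on the diagonal, and two of his edge checks. We sharpen his angle comparison $\phi^*\ge\phi$. The line $x+(K-1)y=1$, where $V$ changes branch, is also implicit in his Lemma 7.8. What is new is the function $V$ and the two identities that prove its decay. They replace the third edge check and all of 7.7–7.10. Taking a maximum of Lyapunov candidates is itself a standard device.

Other works treat neighboring questions. Specialization has long been studied in statistical physics, where $x-y$ is a customary order parameter [Saad & Solla (1996); Oostwal et al. (2019)]. For $K=1$, [Yehudai & Shamir (2020)] prove convergence by showing that the angle to the teacher decreases, an idea also used in [Brutzkus & Globerson (2017)]. For $K=2$, [Wu et al. (2018)] exclude spurious local minima under a norm constraint, and [Li et al. (2026)] classify the critical points and analyze the flow from small initializations. For $6\le K\le20$, spurious local minima exist [Safran & Shamir (2018)], so the initialization must be restricted. [Arjevani & Field (2020)] study such critical points through their symmetries.

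Sec. 2 sets up the flow. Sec. 3 records the known single-node case, which the main proof does not use. Sec. 4 states the theorem and explains the argument, and Sec. 5 concludes. Sec. 6 contains all proofs, which rely on no result from the papers above.

## 2 PRELIMINARY

### 2.1 NOTATION

Let $\mathbf z\sim N(0,I_d)$. The loss and its gradient flow are

$$E(\mathbf w)=\pi\,\mathbb E\big[(g(\mathbf z;\mathbf w)-g(\mathbf z;\mathbf w^*))^2\big],\qquad \dot{\mathbf w}=-\nabla E(\mathbf w).\tag{2}$$

The theorem of [Tian (2017a)] concerns the same continuous-time flow. The expected loss over $N$ samples used there equals $\frac N{2\pi}E$, so our normalization changes only the unit of time.

### 2.2 PROPERTIES OF ReLU

We need one Gaussian integral. It appears in [Tian (2017a)] and is a gradient form of the arc-cosine kernel of [Cho & Saul (2009)].

**Lemma 2.1** *For nonzero vectors $\mathbf u,\mathbf v$ at angle $\vartheta\in[0,\pi]$,*

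$$F(\mathbf u,\mathbf v)\equiv2\pi\,\mathbb E\big[\mathbf 1\{\mathbf u^\intercal\mathbf z>0\}\,\sigma(\mathbf v^\intercal\mathbf z)\,\mathbf z\big]=(\pi-\vartheta)\mathbf v+\frac{\|\mathbf v\|}{\|\mathbf u\|}\sin\vartheta\;\mathbf u.\tag{3}$$

Suppose every $\mathbf w_j$ is nonzero. Since $\sigma$ is Lipschitz and $\mathbf w_j^\intercal \mathbf z\ne0$ almost surely, we may differentiate under the expectation in Eqn. 2:

$$\dot{\mathbf w}_j=\sum_{k=1}^K\big[F(\mathbf w_j,\mathbf w_k^*)-F(\mathbf w_j,\mathbf w_k)\big].\tag{4}$$

Angles are geodesic distances on the unit sphere, so this vector field is locally Lipschitz. Its solutions are therefore unique, and they continue as long as the $\mathbf w_j$ stay bounded and bounded away from zero.

## 3 SINGLE ReLU CASE

For completeness, we include the case $K=1$. The proof is the decreasing-angle argument of [Yehudai & Shamir (2020)].

**Proposition 3.1** *For $K=1$ and $\mathbf w^*\neq0$, the flow converges to $\mathbf w^*$ from every point outside the ray $\{-c\,\mathbf w^*:c\ge0\}$.*

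A uniform sample from any ball centered at the origin avoids this ray with probability $1$ if $d\ge2$, and $1/2$ if $d=1$. This contains Thm. 3.3 of [Tian (2017a)].

## 4 MULTIPLE ReLUs CASE

Let $K\ge2$, let $\mathbf w_1^*,\dots,\mathbf w_K^*$ be orthonormal, and consider the students

$$\mathbf w_j=x\,\mathbf w_j^*+y\sum_{k\ne j}\mathbf w_k^*,\qquad (x,y)\ne(0,0).\tag{5}$$

Write

$$\epsilon=x-y,\qquad s=x+(K-1)y=\epsilon+Ky,\qquad \alpha=\|\mathbf w_j\|^{-1}=(x^2+(K-1)y^2)^{-1/2}.$$

Each student node makes an angle $\theta$ with its own teacher, $\phi^*$ with the other teachers, and $\phi$ with the other students, where

$$\cos\theta=\alpha x,\qquad\cos\phi^*=\alpha y,\qquad\cos\phi=\alpha^2(2xy+(K-2)y^2)=1-\alpha^2\epsilon^2.\tag{6}$$

We collect the trigonometric terms of the dynamics into three quantities:

$$\begin{aligned}\gamma&=\phi^*-\theta,\\ \lambda&=\alpha\sin\theta-\phi+(K-1)(\alpha\sin\phi^*-\sin\phi),\\ Q&=(\pi-\phi)(s-1)+\phi^*-\phi.\end{aligned}\tag{7}$$

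**Lemma 4.1** *The flow preserves the form of Eqn. 5, and*

$$\dot\epsilon=\gamma+\lambda\epsilon,\qquad\dot y=\lambda y-Q.\tag{8}$$

With $\dot x=\gamma+\lambda x-Q$, this is exactly the 2D dynamics in Eqn. 16 of [Tian (2017a)]. On the region $\Omega=\{0\le y<x\le1\}$ considered there, define

$$V=\max\{V_1,V_2\},\qquad V_1=\frac{1-\epsilon}{\epsilon},\qquad V_2=\frac{Ky}{\epsilon}=\frac{s-\epsilon}{\epsilon}.\tag{9}$$

**Theorem 4.2** *Let $K\ge2$.*

*(1) **Symmetric case.** If $x(0)=y(0)\in(0,1]$, the solution of Eqn. 8 stays on the diagonal and converges to $(x_*,x_*)$, where*

$$x_*=\frac1{\pi K}\Big(\sqrt{K-1}-\arccos\frac1{\sqrt K}+\pi\Big).$$

*This is a saddle point of $E$: a critical point that is neither a local minimum nor a local maximum.*

*(2) **Symmetry-breaking.** If $(x(0),y(0))\in\Omega$, the solution exists and lies in $\Omega$ for all $t\ge0$. It converges to $(1,0)$, with*

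$$|x(t)-1|+|y(t)|\le V(0)\,e^{-t/\sqrt K}.$$

Lemma 4.1 transfers this immediately to the network.

**Corollary 4.3** *If the teacher is orthonormal and the student starts as in Eqn. 5 with $(x,y)\in\Omega$, then $\mathbf w_j(t)\to\mathbf w_j^*$ for every $j$.*

The intuition comes from the overlap matrix $[\mathbf w_j^\intercal\mathbf w_k^*]=\epsilon I+y\mathbf 1\mathbf 1^\intercal$. Its smallest eigenvalue is $\epsilon$, its largest is $s$, and both should tend to $1$. While $s\le1$, the smallest eigenvalue grows. While $s\ge1$, the condition number $s/\epsilon$ shrinks. The function $V$ tracks whichever applies. The signs needed for this are given by the next lemma.

**Lemma 4.4** *In $\Omega$, the angles $\theta,\phi,\phi^*$ lie in $[0,\pi/2]$ and satisfy*

$$\gamma\ge\alpha\epsilon,\qquad\phi^*-\phi\ge\theta-\sin\theta\ge0.\tag{10}$$

*Consequently, $Q\ge0$ if $s\ge1$, and $\gamma+\lambda\ge0$ if $\alpha\ge1$.*

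## 5 CONCLUSION AND FUTURE WORK

Symmetry-breaking convergence follows from one differential inequality for an explicit function. Since $V(0)\le K/\epsilon(0)$, the 2D dynamics is within $\delta$ of $(1,0)$ after time $\sqrt K\log\frac{K}{\delta\,\epsilon(0)}$. Starting close to the symmetric line therefore costs only logarithmic time. The argument uses the exact form of Eqn. 5, and does not address the noisy initializations of Conjecture 4.3 in [Tian (2017a)]. For those, an analogue of $V$ built from the extreme singular values of the overlap matrix may be worth studying.

## 6 APPENDIX

### 6.1 PROPERTIES OF ReLU NETWORKS

**Proof of Lemma 2.1.** By homogeneity, take $\mathbf u,\mathbf v$ to be unit vectors. Work in a plane containing both, adding a coordinate if $d=1$. The components of $F$ orthogonal to this plane vanish by independence.

In the plane, let $\mathbf v=(1,0)$, $\mathbf u=(\cos\vartheta,\sin\vartheta)$ and $\mathbf z=\rho(\cos\tau,\sin\tau)$. Here $\tau$ is uniform and independent of $\rho$, and $\mathbb E\rho^2=2$. Both nodes are active exactly when $\vartheta-\pi/2<\tau<\pi/2$. Hence

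$$F=\int_{\vartheta-\pi/2}^{\pi/2}2\cos\tau\,(\cos\tau,\sin\tau)\,\mathrm d\tau=(\pi-\vartheta+\sin\vartheta\cos\vartheta,\ \sin^2\vartheta)=(\pi-\vartheta)\mathbf v+\sin\vartheta\,\mathbf u.\qquad\blacksquare$$

### 6.2 ONE ReLU CASE

**Proof of Proposition 3.1.** Rescale so that $\|\mathbf w^*\|=1$. Put $r=\|\mathbf w\|$, $\theta=\angle(\mathbf w,\mathbf w^*)$ and $h(\theta)=(\pi-\theta)\cos\theta+\sin\theta$. The function $h$ decreases strictly from $\pi$ to $0$ on $[0,\pi]$. Eqn. 4 gives

$$\dot r=h(\theta)-\pi r,\qquad\frac{\mathrm d}{\mathrm dt}\cos\theta=\frac{(\pi-\theta)(1+\cos\theta)}{r}\,(1-\cos\theta).$$

Thus $\theta\le\theta(0)<\pi$, and $r$ stays between $\min\{r(0),h(\theta(0))/\pi\}>0$ and $\max\{r(0),1\}$. So the solution is global, and the coefficient of $1-\cos\theta$ is bounded below by a positive constant. Hence $\theta\to0$, and the linear equation for $r$ gives $r\to h(0)/\pi=1$. $\blacksquare$

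### 6.3 TWO LAYER CASE

**Proof of Lemma 4.1.** Put $\mathbf m=\sum_k\mathbf w_k^*$, so that $\mathbf w_j=\epsilon\mathbf w_j^*+y\mathbf m$ and $\sum_k\mathbf w_k=s\mathbf m$. By Eqn. 3,

$$\begin{aligned}\sum_kF(\mathbf w_j,\mathbf w_k^*)&=(\pi-\phi^*)\,\mathbf m+\gamma\,\mathbf w_j^*+\alpha\big(\sin\theta+(K-1)\sin\phi^*\big)\mathbf w_j,\\ \sum_kF(\mathbf w_j,\mathbf w_k)&=(\pi-\phi)s\,\mathbf m+\big(\phi+(K-1)\sin\phi\big)\mathbf w_j.\end{aligned}$$

Subtracting,

$$\dot{\mathbf w}_j=\gamma\mathbf w_j^*+\lambda\mathbf w_j-Q\mathbf m=(\gamma+\lambda\epsilon)\mathbf w_j^*+(\lambda y-Q)\mathbf m.$$

So every solution of Eqn. 8 yields a solution of Eqn. 4, and uniqueness proves the claim. $\blacksquare$

**Proof of Lemma 4.4.** In $\Omega$ we have $0\le\alpha y<\alpha x\le1$ and $0<\alpha\epsilon\le1$, so the cosines in Eqn. 6 are nonnegative. They satisfy

$$\cos\theta-\cos\phi^*=\alpha\epsilon,\qquad\cos\phi-\cos\phi^*\ge1-\alpha\epsilon-\alpha y=1-\cos\theta.$$

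Since $\arccos$ has slope at most $-1$, it follows that $\phi^*-\theta\ge\alpha\epsilon$ and

$$\phi^*-\phi\ge1-\cos\theta=\int_0^\theta\sin\tau\,\mathrm d\tau\ge\int_0^\theta(1-\cos\tau)\,\mathrm d\tau=\theta-\sin\theta.$$

Here we used $\sin\tau+\cos\tau\ge1$ on $[0,\pi/2]$. This proves Eqn. 10, and hence $Q\ge0$ when $s\ge1$. When $\alpha\ge1$, Eqn. 10 makes both brackets nonnegative in

$$\gamma+\lambda=\big[\phi^*-\phi-\theta+\alpha\sin\theta\big]+(K-1)\big[\alpha\sin\phi^*-\sin\phi\big].\qquad\blacksquare$$

**Proof of Theorem 4.2(2).** The point $(1,0)$ is an equilibrium. By uniqueness, we may assume that the solution never meets it.

*Step 1: $V$ decays while the solution is in $\Omega$.* Eqn. 8 and the quotient rule give

$$\dot V_1=-\frac\gamma\epsilon\,V_1-\frac{\gamma+\lambda}{\epsilon},\qquad\qquad\dot V_2=-\frac\gamma\epsilon\,V_2-\frac{KQ}{\epsilon}.\tag{11}$$

Apply Lemma 4.4 to a branch that attains the maximum.

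- If $V=V_1$, then $s\le1$. Since $\alpha^{-1}\le s$, we get $\alpha\ge1$, so $\gamma+\lambda\ge0$.
- If $V=V_2$, then $s\ge1$, so $Q\ge0$.

Also $V\ge0$, and $\gamma/\epsilon\ge\alpha\ge1/\sqrt K$ because $x,y\in[0,1]$. Therefore $\dot V_i\le-V/\sqrt K$ whenever $V_i=V$.

As the maximum of two $C^1$ functions of time, $V$ is locally Lipschitz, and at almost every time its derivative is that of a branch attaining the maximum. Thus $\dot V\le -V/\sqrt K$ almost everywhere, and

$$|x-1|+|y|=1-\epsilon\le V(t)\le V(0)\,e^{-t/\sqrt K}.\tag{12}$$

*Step 2: the solution stays in $\Omega$.* On the edge $y=0$, $0<x<1$, we have $\phi=\phi^*=\pi/2$, so

$$\dot y=\frac\pi2(1-x)>0.$$

On the edge $x=1$, $0<y<1$, we have $\alpha\le1$ and $\sin\phi\ge\sqrt{1-\cos\phi}=\alpha(1-y)$. Hence $\alpha\sin\phi^*-\sin\phi\le\alpha y\le y$, and

$$\dot x=(\alpha\sin\theta-\theta)+(K-1)\big[\alpha\sin\phi^*-\sin\phi-(\pi-\phi)y\big]\le(K-1)\Big(1-\frac\pi2\Big)y<0.$$

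Let $T$ be the supremum of the times up to which the solution exists and stays in $\Omega$. Before $T$, Step 1 gives $\epsilon\ge1/(1+V)\ge1/(1+V(0))$, which confines the solution to a compact subset of $\Omega$. If $T$ were finite, the solution would extend past $T$ and lie in $\Omega\setminus\{(1,0)\}$ at time $T$. The two strict edge inequalities would then keep it in $\Omega$ a little longer, a contradiction. So $T=\infty$, and Eqn. 12 holds for all $t\ge0$. $\blacksquare$

**Proof of Theorem 4.2(1).** Put $\theta_0=\arccos(1/\sqrt K)$. For $x=y>0$ we have $\phi=0$, $\theta=\phi^*=\theta_0$ and $\alpha=1/(\sqrt Kx)$. Hence $\gamma=0$, $\lambda x=\sqrt{K-1}$ and $Q=\pi(Kx-1)+\theta_0$. Eqn. 8 becomes

$$\dot\epsilon=0,\qquad\dot x=-\pi K(x-x_*).$$

So the solution stays on the diagonal and converges to the critical point $(x_*,x_*)$. This point is not a local maximum, because $E$ strictly decreases along the nonconstant solutions that approach it.

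To see that it is not a local minimum, note that

$$0<\pi\sqrt K\,x_*=\sin\theta_0+(\pi-\theta_0)\cos\theta_0<\theta_0+(\pi-\theta_0)=\pi.$$

Thus, for small $\tau>0$, the point $(x_*+(K-1)\tau,\ x_*-\tau)$ lies in $\Omega$ and has $\alpha>1$ and $\epsilon<1$. At this point Lemma 4.4 gives $\dot\epsilon=\gamma(1-\epsilon)+(\gamma+\lambda)\epsilon>0$. By Eqns. 2 and 5, $\partial_xE=-K\dot x$ and $\partial_yE=-K(K-1)\dot y$. Therefore

$$\frac{\mathrm dE}{\mathrm d\tau}=-K(K-1)\,\dot\epsilon<0,$$

and $E$ takes smaller values arbitrarily close to $(x_*,x_*)$. $\blacksquare$
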